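# A Sharp Threshold in the Number of Agents for Distributed Online Control with Multiplicative Adversarial Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the regret guarantees of distributed online control survive when the common adversarial disturbance also perturbs the input matrix. We consider $m$ identical agents with $d_1$ states, $d_2$ inputs and convex costs, competing with the best strongly stable linear policy. The nominal system is known, the perturbation has a small fixed size, and the adversary is oblivious. Messages are unrestricted but take one round per edge. For $m>d_2$, we obtain expected individual regret $O(\sqrt{T\log T})$. For $m\le d_2$ and $d_1\ge2$, we construct a nominal system on which every algorithm, on every network, has regret $\Omega(T^{1-2/p})$, where
$$p=\max\{(d_1-1)(d_2+1-m),\ (d_1-3m-1)d_2-m+1\}.$$
Thus, for $d_1\ge8$, the known $\tilde O(\sqrt T)$ and $\tilde O(T^{2/3})$ rates extend to this setting if and only if the agents outnumber the inputs. For smooth costs, $p$ is optimal up to a factor $1+o(1)$ as $d_1\to\infty$, both when $m>d_1$ and when $m=o(d_1)$. The hard system has nominal input matrix zero. If $m<d_2$, it can be made controllable at the price of replacing $d_2$ by $d_2-1$.

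## I. Introduction

Online control treats costs and disturbances as arbitrary sequences and judges a controller by its *regret*, the excess of its cumulative cost over that of the best fixed policy. Chang and Shahrampour [1] brought this framework to networks of identical linear time-invariant (LTI) systems. Each agent learns only its own share of the cost, but its trajectory is charged the whole network cost. They give individual regret bounds of $O(\sqrt T\log T)$ for known dynamics and $O(T^{2/3}\mathrm{poly}(\log T))$ for unknown dynamics. Both exponents are those of a single agent [2], [3].

A distinctive feature of [1] is that all agents receive the *same* disturbance. In effect, the network runs $m$ simultaneous experiments on one environment. That disturbance is purely additive, whereas a shared environment can also change the effect of the actuators. It is natural to ask whether the results of [1] can be strengthened to tolerate a small common perturbation $E_t$ of the input matrix.

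We show that the answer depends on the size of the network, which now enters the exponent of $T$. Our results concern an oblivious adversary, exact state observations, and messages of unrestricted size that take one round per edge. The contributions are the following.

1. For $m\le d_2$ and $d_1\ge2$, we prove the lower bound $\Omega(T^{1-2/p})$ stated in the abstract (Theorem 3). It holds for every positive perturbation size, even on the complete graph with identical smooth local costs. The hard nominal input matrix is zero, and a controllable variant costs one input.

2. For $m>d_2$ and sufficiently small perturbations, the expected regret is $O(\sqrt{T\log T})$ on every connected graph (Theorem 1). Hence, for $d_1\ge6$, exactly $d_2+1$ agents are needed for square-root regret on all nominal systems. With 100 states and 2 inputs, two agents can be forced to regret $\Omega(T^{0.989})$, while three agents achieve $\tilde O(\sqrt T)$.

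3. Below the threshold, we give upper bounds (Theorem 2) that identify two regimes for smooth costs as $d_1\to\infty$. If $m=o(d_1)$, the minimax exponent is $1-(2+o(1))/(d_1d_2)$, so cooperation gains nothing to leading order. If $m>d_1$, it is $1-(2+o(1))/\big(d_1(d_2+1-m)\big)$, which improves as agents are added.

The lower bound is the main result. The algorithms serve to show that it is sharp and are not computationally efficient.

## II. Related Literature

**Distributed Online Control:** The disturbance feedback method of [2], [3] was distributed in [1]. Chang [4] improved the dependence on the stability margin, for diagonalizably stable policies, and listed time-varying dynamics as a future direction. Xu [5] sharpened the centralized bounds by simulating the benchmark policies. These works assume time-invariant system matrices.

**Unknown Time-Varying Dynamics:** The closest earlier work is by Minasyan, Gradu, Simchowitz and Hazan [6], for a single agent. They prove linear regret lower bounds against disturbance-based policies. For state feedback, the benchmark of [1], they show that offline planning is NP-hard and give an inefficient algorithm with a nonparametric rate. Our lower bound is information-theoretic and covers teams. A team is harder to fool than one agent, because arbitrarily small differences between its inputs yield exact measurements of the current input matrix.

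**Cooperative Online Learning:** In decentralized online convex optimization [7] and cooperative bandits [8], the network affects the factor in front of $\sqrt T$. Randomness shared by all agents was studied for Markov decision processes in [9]. We are not aware of a published result in online control in which the number of agents determines the regret exponent.

**Techniques:** Hiding a direction in a high-frequency statistic follows non-Gaussian component analysis and continuous learning with errors [10], [11]. Our two-round subproblem uses the dual effect of control [12], and our telescoping costs are a form of potential-based shaping [13]. The family of projections in Lemma 10 is an elementary rank condenser in the spirit of [14]. The algorithms use exponential weights [15], lazy switching [16], and the epoch sampling and barycentric spanners of [17].

## III. Preliminaries and Problem Setup

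### A. Notation

| Symbol | Meaning |
|---|---|
| $[m]$ | $\{1,\dots,m\}$ |
| $\lVert\cdot\rVert$ | Euclidean or spectral norm |
| $e_i$ | Standard basis vector |
| $\mathrm{dist}(v,U)$ | Distance from $v$ to the set $U$ |
| $\mathrm{TV}$ | Total variation distance |
| $c,C$ | Positive constants depending only on $d_1,d_2,\kappa,\gamma,W,G$; they may change between lines |

Throughout, $T\ge2$, $\kappa,W,G\ge1$ and $0<\gamma\le1/2$.

### B. Dynamical System and Cost Model

Agent $i\in[m]$ starts at $x_{i,1}=0$ and evolves as
$$x_{i,t+1}=Ax_{i,t}+(B+E_t)u_{i,t}+w_t,\qquad x_{i,t}\in\mathbb R^{d_1},\quad u_{i,t}\in\mathbb R^{d_2}. \tag{1}$$
The nominal pair $(A,B)$ is known. The disturbances $(E_t,w_t)$ are common to all agents and are not observed. We write $B_t=B+E_t$. Taking $E_t=0$ gives the system of [1].

In round $t$, agent $i$ sees $x_{i,t}$, chooses $u_{i,t}$, receives its local cost function $c_{i,t}$, and then sends messages. The network cost is $c_t=\sum_ic_{i,t}$. An *instance* is a sequence of disturbances and local costs fixed before play.

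**Centralized Benchmark and Individual Regret:** Let $(x_t^K,u_t^K)$ be the trajectory of (1) under $u=-Kx$. For the class $\mathcal K$ defined below,
$$\mathrm{Regret}_T^j=\sum_{t=1}^Tc_t(x_{j,t},u_{j,t})-\inf_{K\in\mathcal K}\sum_{t=1}^Tc_t(x_t^K,u_t^K).$$

**Network Structure:** The agents form a known connected graph of diameter $\Delta$. A message sent in round $t$ can be used by a neighbor from round $t+1$ on. In particular, $u_{j,t}$ cannot depend on $x_{i,t}$ for $i\ne j$, a restriction that the control updates of [1] also obey. To *flood* data is to forward it until every agent has it, which takes at most $\Delta$ rounds.

### C. Strong Stability

**Definition 1** ([18]). A gain $K$ is $(\kappa,\gamma)$-strongly stable for $(A,B)$ if $\|K\|\le\kappa$ and $\|H^{-1}(A-BK)H\|\le1-\gamma$ for some $H$ with $\|H\|,\|H^{-1}\|\le\kappa$.

As in [1], $\mathcal K$ is the set of these gains. Let $\mathcal K^+$ be the set of gains within distance $\gamma/(8\kappa^3)$ of $\mathcal K$. For the upper bounds we normalize $c_{i,t}(0,0)=0$ and put
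$$f_t(K)=c_t(x_t^K,u_t^K)/m.$$
Let $\tau_0$ be the least integer with $\kappa^2(1-\gamma/2)^{\tau_0}\le1/2$.

## IV. Distributed Online Control with More Agents than Inputs

In each round, the network evaluates the affine map $u\mapsto B_tu+w_t$ at $m$ points. If $m>d_2$, a tiny dither makes these points affinely span the input space. The agents can then simulate every linear policy after a delay.

> **Algorithm 1** (more agents than inputs)
>
> 1. Fix a $1/T$-net $\mathcal N\subseteq\mathcal K$ of minimum size. Divide time into blocks of length $\tau=\Delta+\tau_0$, and set $\eta=\sqrt{\log T/(\tau T)}$.
> 2. In every round, flood $(x_{i,t},u_{i,t},c_{i,t})$. Solve for the past $(B_t,w_t)$ and compute the block losses $F_b=\sum_{t\in\text{block }b}f_t$.
> 3. In block $b$, each agent draws a gain $K$ from $\pi_b\propto\exp(-\eta\sum_{b'\le b-2}F_{b'})$ on $\mathcal N$, maximally coupled with its previous gain.
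> 4. It applies $u_{i,t}=-Kx_{i,t}+\zeta_{i,t}$, with independent $\zeta_{i,t}$ uniform on the ball of radius $1/T$.

We use the following assumptions. Apart from the bound on $E_t$, the first two are the standing assumptions of [1].

**Assumption 1.** The class $\mathcal K$ is nonempty, $\|A\|,\|B\|\le\kappa$, $\|w_t\|\le W$, and $\|E_t\|\le\rho$, where $0<\rho\le\gamma/(4\kappa^3)$.

**Assumption 2.** Each $c_{i,t}$ is convex. For every $D\ge1$, its subgradients have norm at most $GD$ when $\|x\|,\|u\|\le D$.

**Assumption 3** (used only where stated). Each $\nabla c_{i,t}$ is $G$-Lipschitz.

**Theorem 1.** Under Assumptions 1 and 2, if $m>d_2$, Algorithm 1 gives every agent $j$
$$\mathbb E\,\mathrm{Regret}^j_T\le Cm\sqrt{\Delta T\log T}.$$

A large enough network therefore keeps the square-root rate of [1], and its topology affects only the constant.

## V. Distributed Online Control with at Most as Many Agents as Inputs

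Suppose now that $m\le d_2$, and let $k=d_2+1-m$ be the number of missing agents. Put
$$P=\begin{cases}d_1d_2,&m\le d_1,\\ d_1k,&m>d_1.\end{cases}$$
Let $\nu=2$ if Assumption 3 holds and $\nu=1$ otherwise. Set $\epsilon=1/\lceil T^{1/(P+3\nu)}\rceil$.

The agents can no longer evaluate all gains at once. We group the gains into *panels*, each of which can be evaluated by one experiment.

- If $m\le d_1$, each point of $\mathcal K^+\cap\epsilon\mathbb Z^{d_2\times d_1}$ is a panel by itself.
- If $m>d_1$, take disjoint $I,I'\subseteq[d_2]$ of sizes $d_1$ and $k$, and a $k\times d_1$ matrix $Z$ with entries in $[-1,1]\cap\epsilon\mathbb Z$. The subspace $\mathcal S=\{u:u_{I'}=Zu_I\}$ has dimension $m-1$. Its panel is a minimum $1/T$-net contained in $\{K\in\mathcal K^+:\operatorname{range}K\subseteq\mathcal S\}$. Empty panels are discarded.

In both cases the number $N$ of panels is at most $C\epsilon^{-P}$.

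> **Algorithm 2** (at most as many agents as inputs)
>
> 1. Set $\tau=\max\{\tau_0,m,1+\lceil(2/\gamma)\log T\rceil\}$ and $\Lambda=2\tau\epsilon^{-\nu}$. An epoch consists of $2\tau$ rounds, a window of $N\Lambda$ rounds, and $\tau$ more rounds. Let $R$ be the number of complete epochs. Use a fixed gain of $\mathcal K$ in the leftover rounds.
> 2. At the start of an epoch, agent 1 floods a uniform residue $t_0$ modulo $N\Lambda$. Let $t_a$ be position $t_0+a\Lambda$ of the window, modulo $N\Lambda$.
> 3. Panel $a$ is tested in the $\tau$ rounds ending at $t_a$. All agents apply one fixed gain of the panel and flood their data. For a subspace panel, they add independent dithers uniform on the ball of radius $1/T$ in $\mathcal S$.
> 4. The test yields estimates of $f_{t_a}$ on the whole panel (Lemma 6). After each epoch, update exponential weights on the disjoint union of the panels with these estimates and step size $\sqrt{\log T/R}$.
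> 5. Outside the tests, each agent applies a gain drawn once per epoch from the current weights.

**Theorem 2.** Under Assumptions 1 and 2, if $m\le d_2$ and $T\ge C$, Algorithm 2 gives every agent $j$
$$\mathbb E\,\mathrm{Regret}^j_T\le Cm\,T^{1-\nu/(P+3\nu)}\log T.$$

Our main result shows that a rate of this form cannot be avoided.

**Theorem 3.** Let $d_1\ge2$ and $m\le n\le d_2$, and put
$$p=\max\{(d_1-1)(n+1-m),\ (d_1-3m-1)n-m+1\}.$$
There is a matrix $A$ with $\|A\|\le1/2$, depending only on $d_1,m,n$, with the following property. Let $\|B\|\le\kappa$, $\dim\ker B\ge n$, $0<\rho\le\gamma/(4\kappa^3)$ and $T\ge C$. For every graph, every randomized algorithm and every agent $j$, some instance satisfying Assumptions 1–3, with identical local costs, has
$$\mathbb E\,\mathrm{Regret}^j_T\ge c\,m\rho^6\,T^{1-2/p}.$$

**Remark 1.** The choice $n=d_2$ requires $B=0$. Our matrix $A$ has one Jordan block per eigenvalue, so $(A,B)$ is controllable for some $B$ of rank one. If $m<d_2$, the theorem applies to that pair with $n=d_2-1$. The constant $c$ does not depend on $\rho$, so the exponent persists when $\rho$ decays like $1/\log T$. We have not optimized the dependence of the constants on the dimensions.

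To compare the bounds, fix the graph and $\rho$. Let $\mathfrak R_T$ be the minimax value of $\max_j\mathbb E\,\mathrm{Regret}^j_T$, with a supremum over nominal pairs. Define the *effective dimension* $D^*$ by
$$\limsup_{T\to\infty}\frac{\log\mathfrak R_T}{\log T}=1-\frac2{D^*}.$$

**Corollary 4.** Let Assumptions 1 and 2 hold.

(a) If $d_1\ge6$, then $\mathfrak R_T=\tilde O(\sqrt T)$ if and only if $m>d_2$. If $d_1\ge8$, the same equivalence holds for $\tilde O(T^{2/3})$.

(b) Under Assumption 3, if $m\le d_2$ and $d_1\ge3m+2$, then
$$(d_1-3m-2)d_2\le D^*\le d_1d_2+6.$$

(c) Under Assumption 3, if $2\le d_1<m\le d_2$, then
$$(d_1-1)(d_2+1-m)\le D^*\le d_1(d_2+1-m)+6.$$

Without Assumption 3, the lower bounds in (b) and (c) still hold, and the upper bounds become $2P+6$.

The proofs are in the Supplementary. That of Theorem 3 has three components.

**(i) Making many policies optimal.** With convex costs, a learner can normally profit by averaging policies. We prevent this by rewarding an input for the information it gives in the next round, before any neighbor can report. A whole cube of linear policies is then exactly optimal among all distributed algorithms.

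**(ii) Hiding one of them.** An oscillation of frequency $\lambda$ and amplitude of order $\lambda^{-2}$ preserves convexity and favors one secret policy. Detecting it requires the agents' inputs to nearly span the secret policy's input at each of several probe rounds.

**(iii) Defeating cooperation.** If the columns of the gain are probed one by one, $m$ agents can cover $m-1$ dimensions of each column. If there are spare states, the benchmark can store entries of different columns and replay them together. The agents can then cover only $m-1$ dimensions of the entire secret.

## Conclusion

We studied the model of [1] under a small common perturbation of the input matrix, with an oblivious adversary and unrestricted messages delayed by one round per edge. For $d_1\ge6$, square-root regret on all nominal systems is possible exactly when the agents outnumber the inputs. For smooth costs, we found the leading term of the effective dimension below this threshold when $m>d_1$ or $m=o(d_1)$, as $d_1\to\infty$.

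Our bounds do not match when $m\le d_1$ and $m$ is comparable to both dimensions. The lower bound also uses the one-round delay, and we do not know the rate when current states are shared instantly. It says nothing about $\rho=0$.

## VI. Supplementary

### A. Linear Policies on the Perturbed System

**Lemma 5.** Under Assumptions 1 and 2, the following hold.

(a) On $\mathcal K^+$, each $f_t$ is bounded by $C$ and is $C$-Lipschitz.

(b) If $K'\in\mathcal K^+$ is random with mean $K\in\mathcal K$ and $\|K'-K\|\le\varepsilon$, then $\mathbb Ef_t(K')\le f_t(K)+C\varepsilon^\nu$.

(c) Suppose an agent applies $u_t=-K_tx_t+\zeta_t$ with $\|\zeta_t\|\le1/T$. Suppose $K_t\in\mathcal K^+$ is constant on segments, all but the last of length at least $\tau_0$. Then, $l$ rounds after the start of a segment,
$$|c_t(x_t,u_t)/m-f_t(K_t)|\le C\big((1-\gamma/2)^l+1/T\big).$$

*Proof.* Let $K'$ be within $\gamma/(8\kappa^3)$ of $K\in\mathcal K$. Since $\|B_t\|\le2\kappa$,
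$$\|(A-B_tK')-(A-BK)\|\le\rho\kappa+2\kappa\|K'-K\|\le\frac{\gamma}{2\kappa^2}.$$
Conjugating by the matrix $H$ of Definition 1 gives
$$\|(A-B_{t+l}K')\cdots(A-B_{t+1}K')\|\le\kappa^2(1-\gamma/2)^l. \tag{2}$$
Hence all trajectories of gains in $\mathcal K^+$ are bounded by $C$.

For any $K,K'\in\mathcal K^+$, the difference $\delta_t=x_t^{K'}-x_t^K$ satisfies
$$\delta_{t+1}=(A-B_tK)\delta_t-B_t(K'-K)x_t^{K'}.$$
The inputs differ by $-K\delta_t-(K'-K)x_t^{K'}$. By (2), both differences are at most $C\|K'-K\|$ in norm. This proves (a), and (b) for $\nu=1$.

In (b), the vector $\mathbb E[(K'-K)x_t^{K'}]=\mathbb E[(K'-K)\delta_t]$ has norm at most $C\varepsilon^2$. The same recursion then bounds the means of both differences by $C\varepsilon^2$. A first-order expansion of the smooth cost proves (b) for $\nu=2$.

For (c), a complete segment takes a state of norm $a$ to one of norm at most $a/2+C$, so the state stays bounded. Within a segment with gain $K$, the difference $x_t-x_t^K$ follows the closed loop of $K$ driven by $B_t\zeta_t$. Now apply (2). ∎

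### B. Upper Bounds on the Individual Regret

We use the standard bound for exponential weights [15, Theorem 2.2]. For losses $F_1,\dots,F_R:\mathcal N\to[-M,M]$ and distributions $\pi'_b\propto\exp(-\eta\sum_{b'<b}F_{b'})$,
$$\sum_b\langle\pi'_b,F_b\rangle-\min_{K\in\mathcal N}\sum_bF_b(K)\le\frac{\log|\mathcal N|}\eta+\frac{\eta RM^2}2. \tag{3}$$
In both algorithms, the logarithm of the number of gains is at most $C\log T$.

*Proof of Theorem 1.* We may assume $\tau\le T$, since Lemma 5 bounds the regret by $CmT$. Given the past and the chosen gains, the $m$ inputs of a round are independent and have densities. They therefore affinely span $\mathbb R^{d_2}$ almost surely. The vectors $x_{i,t+1}-Ax_{i,t}$ then determine $(B_t,w_t)$. As $\tau\ge\Delta$, the distribution $\pi_b$ is available in time.

We have $|F_b|\le C\tau$. Thus $\pi_{b+1}\ge e^{-C\eta\tau}\pi_b$ pointwise, and $\mathrm{TV}(\pi_b,\pi_{b+1})\le C\eta\tau$. Since $\pi_{b+1}=\pi'_b$, using $\pi_b$ in (3) adds at most $C\eta\tau T$.

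The expected number of gain changes is at most $C\eta T$. By Lemma 5, each change costs $Cm$, while the dithers and the net cost $Cm$ in total. Hence
$$\mathbb E\,\mathrm{Regret}_T^j\le Cm\Big(\frac{\log T}\eta+\eta\tau T+1\Big).$$
The choice of $\eta$ and the bound $\tau\le C\Delta$ finish the proof. ∎

**Lemma 6.** Let $T\ge C$.

(a) Almost surely, the test of panel $a$ determines $f_{t_a}(K)$ to within $C/T$ for every $K$ in the panel.

(b) For every $K\in\mathcal K$, some gain $K''$ in some panel satisfies $\sum_tf_t(K'')\le\sum_tf_t(K)+CT\epsilon^\nu$.

*Proof.* (a) For a singleton panel, use $c_{t_a}(x_{1,t_a},u_{1,t_a})/m$ and Lemma 5(c).

For a subspace panel, the $m$ inputs lie in $\mathcal S$ and almost surely span it affinely, because $\dim\mathcal S=m-1$. The agents thus learn $u\mapsto B_tu+w_t$ on $\mathcal S$ for the transitions within the test. They simulate each gain of the panel from the zero state at the start of the test. By (2), the state error at $t_a$ is at most $C(1-\gamma/2)^{\tau-1}\le C/T$.

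(b) If $m\le d_1$, round each entry of $K$ at random to a neighboring grid point, preserving its mean. Call the result $K'$.

If $m>d_1$, choose among the rows of $K$ a basis of the row space with maximal volume. By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$. Enlarge their index set to a set $I$ of size $d_1$. Since $d_1+k\le d_2$, there is a disjoint set $I'$ of size $k$, and $K_{I'}=ZK_I$ with all entries of $Z$ in $[-1,1]$. Round $Z$ at random to a grid matrix $Z'$ with mean $Z$. Obtain $K'$ from $K$ by replacing the rows $I'$ with $Z'K_I$. Its range lies in the subspace defined by $(I,I',Z')$.

In both cases $\mathbb EK'=K$ and $\|K'-K\|\le C\epsilon$, so $K'\in\mathcal K^+$ for $T\ge C$. By Lemma 5(b), some realization of $K'$ satisfies the claimed inequality. Passing to the net adds at most $C\le CT\epsilon^\nu$. ∎

*Proof of Theorem 2.* The tests, and the stretches around them, last at least $\tau$ rounds each. So Lemma 5(c) applies, and the floods finish in time.

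Let $F_e$ be the average of $f_t$ over the window of epoch $e$. Each $t_a$ is uniform on that window. By Lemma 6(a), the estimate for a gain $K$ is bounded by $C$, and its mean given the earlier epochs is within $C/T$ of $F_e(K)$.

Apply (3) to the estimates and take expectations. The expected regret of the drawn gains for the losses $F_e$ is at most $C\sqrt{R\log T}$. Tests, transients and rounds outside the window cost $CmN\tau$ per epoch, and the leftover rounds cost $CmN\Lambda$. With Lemma 6(b),
$$\mathbb E\,\mathrm{Regret}_T^j\le Cm\big(N\Lambda\sqrt{R\log T}+RN\tau+N\Lambda+T\epsilon^\nu\big).$$
Here $R\le T/(N\Lambda)$, and
$$N\Lambda\le C\epsilon^{-P-\nu}\log T\le CT\epsilon^{2\nu}\log T.$$
Each of the four terms is therefore at most $CT\epsilon^\nu\log T$. ∎

### C. A Two-Round Problem with Many Optimal Policies

Let $\theta$ be uniform on the ball $\mathbb B\subset\mathbb R^{n+1}$ of radius $\sqrt{n+3}$, so that its covariance is the identity. Let $\bar\theta$ denote its first $n$ coordinates.

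In the following problem, a player chooses $v$, observes $y=\langle\theta,(v,1)\rangle$, and responds with $g(y)$. The first cost is designed to cancel the value of the information on a whole ball of choices $v$.

**Lemma 7.** There are convex functions $\Psi:\mathbb R^n\to\mathbb R$ and $\Gamma:\mathbb R\times\mathbb R^n\to\mathbb R$, with Lipschitz gradients, that have the following properties.

(a) The function $\Psi(v)-\|v\|^2/4$ is convex and bounded below, and $\Gamma(y,u)\ge\frac8{17}\|u\|^2$.

(b) For all $v\in\mathbb R^n$, $o\in\mathbb R$ and measurable $g:\mathbb R\to\mathbb R^n$, with $y=\langle\theta,(v,1)\rangle$,
$$\Psi(v)+\mathbb E\big[\Gamma(y+o,g(y))-\langle\bar\theta,g(y)\rangle\big]\ge0.$$
Equality holds if $\|v\|\le1/4$, $o=0$ and $g(y)=yv$.

*Proof.* Define even $C^1$ functions $h$ and $\psi$ on $\mathbb R$ as follows. For $|s|\le1/4$, let
$$h(s)=\tfrac18+\tfrac12\log(1+s^2),\qquad \psi(s)=s^2-(1+s^2)h(s).$$
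On this interval $h'(s)=s/(1+s^2)$ and $\psi'(s)=s(1-2h(s))$. Put $h_0=h(1/4)\le5/32$. For $|s|\ge1/4$, let
$$h(s)=h_0+\tfrac8{17}\big(s^2-\tfrac1{16}\big),\qquad \psi(s)=\psi(\tfrac14)+\big(\tfrac12-h_0\big)\big(s^2-\tfrac1{16}\big).$$
Then $h$ is convex and $h(s)\ge\frac8{17}s^2$. On the inner interval $\psi''=1-2h-2sh'\ge9/16$, and outside it $\psi''\ge11/16$. Set
$$\Psi(v)=\psi(\|v\|),\qquad \Gamma(y,u)=y^2h(\|u\|/|y|),\qquad \Gamma(0,u)=\tfrac8{17}\|u\|^2.$$

*Regularity.* First let $n=1$. Where $|u|\ge|y|/4$, the function $\Gamma$ is the positive definite form $(h_0-\frac1{34})y^2+\frac8{17}u^2$. Elsewhere, with $s=u/y$, we have $\Gamma_{uu}=h''(s)>0$, and the Hessian has determinant
$$2hh''-(h')^2=\frac{2h(s)(1-s^2)-s^2}{(1+s^2)^2}>0.$$
Since $\Gamma$ is $C^1$, it is convex. Convexity for general $n$ follows because the scalar function is nondecreasing in $|u|$.

Both $\Psi$ and $\Gamma$ are $C^1$ and have bounded Hessians on each of their two pieces. For $\Gamma$ this follows from homogeneity of degree two. Their gradients are therefore Lipschitz. The function $\psi(s)-s^2/4$ is even and convex, which gives (a).

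*A scalar inequality.* We claim that, for $a,b\ge0$,
$$F(a,b):=\psi(a)+(1+a^2)h(b)-ab\ge0. \tag{4}$$
The function $F$ is convex in each variable separately. At $(s,s)$ with $s\le1/4$, it vanishes together with both partial derivatives. This proves (4) when $a\le1/4$ or $b\le1/4$. When both exceed $1/4$, the outer formulas and the bound $\frac8{17}(1+a^2)\ge\frac12$ give $F(a,b)\ge\frac12(a-b)^2$.

*Proof of (b).* The law of $\theta$ is symmetric and $\Gamma$ is even. Average the integrand at $\theta$ and $-\theta$, and use convexity. This shows that the expectation does not increase when $o$ is replaced by $0$ and $g(y)$ by $(g(y)-g(-y))/2$. So assume $o=0$.

By rotation invariance, $\mathbb E[\bar\theta\mid y]=yv/(1+\|v\|^2)$. Write $g(y)=y\omega$, which is possible almost surely. By (4) and Cauchy–Schwarz, the conditional expectation of the integrand is
$$y^2\Big(h(\|\omega\|)-\frac{\langle v,\omega\rangle}{1+\|v\|^2}\Big)\ge-\frac{y^2\,\Psi(v)}{1+\|v\|^2}.$$
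Equality holds when $\omega=v$ and $\|v\|\le1/4$. Finally, $\mathbb Ey^2=1+\|v\|^2$. ∎

### D. The Hard Instances

We give two constructions and use the one with the larger value of $p$.

| Construction | $L$ | Register | $p$ |
|---|---|---|---|
| I | $d_1-1$ | none | $L(n+1-m)$ |
| II | $d_1-3m-1$ | $3m$ states | $Ln-m+1$ |

Construction II can have the larger value only if its $L$ is at least one.

**Normalization.** Rotate the inputs so that $\mathbb R^n\times\{0\}\subseteq\ker B$. We work with the rescaled input $d_1u$ and keep the names $u,B,E_t$. A gain $K$ with $\|K\|\le d_1$ and $BK=0$ has norm at most one in the original units. It lies in $\mathcal K$ once $\|A\|\le1/2$. We need $\|E_t\|\le\rho/d_1$, and we set
$$\sigma=\frac{\rho}{10d_1\sqrt{n+3}}.$$
For an input $u$, let $\bar u$ be its first $n$ coordinates, and let $\hat u=(\bar u,1)$.

**System.** Write $x=(s,r,z)$. Here $s\in\mathbb R^L$ is the *selector*, $r$ is the *register*, indexed modulo $3m$, and $z\in\mathbb R$ is the *accumulator*. Let $S$ be the nilpotent shift on $\mathbb R^L$, and let $\Omega e_i=e_{i+1}$ be the cyclic shift on the register. Put
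$$A=\operatorname{diag}\big(\tfrac12S,\tfrac12\Omega,\tfrac14\big),\qquad \mathsf Rr=(r_3,r_6,\dots,r_{3m},0,\dots,0)\in\mathbb R^n.$$
In Construction I, all register terms are omitted.

**Secret policy.** Draw $V=(v_1,\dots,v_L)$ uniformly from the $n\times L$ matrices with entries bounded by $1/(4\sqrt n)$ in absolute value. The secret policy applies
$$\bar u=Vs+\mathsf Rr$$
and sets the other inputs to zero. It belongs to $\mathcal K$. We mark its trajectory with a superscript $V$.

**Schedule.** Let $J=\binom{Ln}m$. Fix a multiple $\ell$ of $3m$ with $\ell\ge L+5$ and $2^\ell\ge4\sqrt J$. Time is divided into *slots* of $\ell$ rounds. The first three rounds of a slot are its *cue*, *call* and *answer*. Slots are grouped into *episodes*, and each slot is assigned a column $a\in[L]$.

- In Construction I, an episode has one slot for each column. Every call is also a *probe*.
- In Construction II, an episode has $J$ *passes*, one for each $m$-element set of entries of $V$. A pass has $m$ slots. Its $i$-th slot is assigned the $i$-th entry of the set, in row $b$ and column $a$. Round $\ell-2$ of the last slot of each pass is a *probe*.

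The last round of an episode is its *payoff* round. Episodes have constant length. For $T\ge C$ there are $M\ge cT$ complete episodes, ending at some time $T'$. Costs and disturbances vanish after $T'$.

**Disturbances.** Let all $\theta_t$ and $\xi_t$ be independent and uniform on $\mathbb B$. The affine map $u\mapsto E_tu+w_t$ is the sum of the applicable entries below.

| Round | Block | Contribution |
|---|---|---|
| cue | selector | $e_a$ |
| call | selector | $\sigma\langle\theta_t,\hat u\rangle e_a-\frac12Se_a$ |
| call (II only) | register | $\sigma2^{-i\ell}u_b\,e_{3i+5}$ |
| probe | accumulator | $\sigma\langle\xi_t,\hat u\rangle$ |

Thus $\|E_t\|\le2\sigma\sqrt{n+3}\le\rho/d_1$ and $\|w_t\|\le1$.

**Costs.** Define
$$q_t(x,u)=\begin{cases}\Psi(\bar u)&\text{at a call},\\ \Gamma(s_a/\sigma,\bar u/\sigma)-\langle\bar\theta_{t-1},\bar u/\sigma\rangle&\text{at an answer},\\ \|\bar u-\mathsf Rr\|^2&\text{at a probe of Construction II},\\ 0&\text{otherwise.}\end{cases}$$
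Let $\Phi(x)=\|r\|^2+z^2$. For $t<T'$, let $\Phi_t^+$ be the deterministic function
$$\Phi_t^+(x,u)=\mathbb E\,\Phi(Ax+B_tu+w_t),$$
and let $\Phi^+_{T'}=0$. The *base cost* is
$$c_t^0(x,u)=q_t(x,u)+3\|Bu\|^2+\Phi(x)-\Phi_t^+(x,u).$$

Every local cost equals $c_t^0$, except that at a payoff round we add
$$-\frac1{4\lambda^2}\cos(\lambda z-\phi_t). \tag{5}$$
The frequency $\lambda\ge1$ is chosen later. To define the phase, fix a nonzero smooth function $\chi$ with values in $[0,1]$ and compact support in the interior of $\mathbb B$. Let $X$ be the product of $\chi(\xi_{t'})$ over the probes $t'$ of the episode. Then $\mu=\mathbb EX$ is a positive constant. Given $V$ and the adversary's earlier draws, $\phi_t\in[0,2\pi)$ has density
$$\frac1{2\pi}\big(1+X\cos(\lambda z_t^V-\phi)\big). \tag{6}$$
Nothing here depends on the agents' actions, so this is a distribution over oblivious instances.

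**Lemma 8.** The local costs are convex, and $c_t^0\ge\Phi/8-C$. After multiplication by $\sigma^2/C$, the local costs satisfy Assumptions 2 and 3 in the original units.

*Proof.* Since $\xi_t$ is centered with identity covariance, $\Phi_t^+$ is a quadratic form plus a constant in $[0,\sigma^2]$. By Cauchy–Schwarz, the form is at most
$$\tfrac34\Phi(x)+3\|Bu\|^2+3\sigma^2\|\bar u\|^2\,\mathbf 1\{t\text{ is a call or a probe}\}.$$
Nonnegative quadratic forms are convex. So $c_t^0-\Phi/8$ is convex and bounded below provided that
$$q_t+\tfrac18\Phi-3\sigma^2\|\bar u\|^2\,\mathbf 1\{t\text{ is a call or a probe}\}$$
is convex and bounded below.

At calls and answers, this follows from Lemma 7(a) and $\sigma\le1/10$. At a probe of Construction II, the expression is a nonnegative form, because $\|\bar u\|^2\le2\|\bar u-\mathsf Rr\|^2+2\Phi(x)$. The remaining rounds are immediate.

The second derivative of (5) is at least $-1/4$, which the term $z^2/8$ of $\Phi/8$ absorbs. Finally, the gradients at the origin and the Lipschitz constants of the gradients are at most $C/\sigma^2$, uniformly in $\lambda\ge1$. ∎

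We work with the unscaled costs until the final step. We also grant each agent a shared random seed and all states, inputs and costs of earlier rounds. This covers every graph.

**Lemma 9.** Fix $V$.

(a) In Construction I, $\bar u_t^V=v_a$ at the probe of column $a$. In Construction II, $\bar u_t^V=\sigma'(Q_tV,0)$ at a probe $t$, where $\sigma'=\sigma2^{5-(m+1)\ell}$. Here $Q_t:\mathbb R^{Ln}\to\mathbb R^m$ is a deterministic linear map within $1/(2\sqrt J)$, in operator norm, of the coordinate projection of the current pass. In both cases $\|\bar u_t^V\|\le1$ at probes.

(b) The expected total base cost of the secret policy is zero. That of any agent is nonnegative.

*Proof.* (a) The secret policy has $Bu=0$. Its register at time $t$ is supported on indices congruent to $t+2$ modulo $3$. Hence $\mathsf Rr=0$ at calls and answers.

By induction over slots, its selector is $0$ at the cue and $e_a$ at the call. At the answer it is $\sigma ye_a$, where $y=\langle\theta,(v_a,1)\rangle$ and $\theta$ is the vector drawn at the call. It vanishes from round $L+3\le\ell-2$ of the slot on, since $S^L=0$. The policy therefore applies $v_a$ at the call, $\sigma yv_a$ at the answer, and $\mathsf Rr$ at a probe of Construction II.

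The entry written in slot $i$ of a pass is moved by $A$ for $(m-i+1)\ell-5$ steps before the probe. It arrives at index $3i$ with factor $\sigma'$. What was written $l$ passes earlier arrives at the same indices with the extra factor $2^{-lm\ell}$. Hence $Q_t$ differs from the current projection by at most
$$\sum_{l\ge1}2^{-lm\ell}\le2^{1-\ell}\le\frac1{2\sqrt J}.$$
Each column of $V$ and each $m$-coordinate projection of $V$ has norm at most $1/4$. This gives the bound on $\|\bar u_t^V\|$.

(b) The base costs are bounded below, so we may assume that the agent's expected total is finite. By Lemma 8, each $\mathbb E\Phi(x_t)$ with $t\le T'$ is then finite. Since $\xi_t$ is independent of $(x_t,u_t)$, we have $\mathbb E\Phi_t^+(x_t,u_t)=\mathbb E\Phi(x_{t+1})$ for $t<T'$. The potential telescopes from $\Phi(x_1)=0$, so
$$\mathbb E\sum_{t\le T'}c_t^0(x_t,u_t)=\mathbb E\sum_{t\le T'}\big(q_t(x_t,u_t)+3\|Bu_t\|^2\big).$$

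Consider a call $t$. Condition on the seed, all earlier draws and $\xi_t$. This fixes the agent's input $v=\bar u_t$. Its next selector has $s_a=\sigma(y+o)$, where $y=\langle\theta_t,(v,1)\rangle$ and $o$ is fixed.

Its answer depends on $\theta_t$ only through $y$. Indeed, the cost of the call does not involve $\theta_t$, and the other agents' new states have not yet arrived. By Lemma 7(b), the terms $q_t$ of a call and its answer have nonnegative expected sum. All remaining terms are nonnegative.

By the proof of (a), the secret policy attains equality everywhere. ∎

### E. What the Network Can Observe

At a probe $t$, let
$$U_t=\operatorname{span}\{\hat u_{1,t},\dots,\hat u_{m,t}\}\subseteq\mathbb R^{n+1}.$$
The agents' transitions reveal $\xi_t$ only through its projection on $U_t$. For a given episode, put
$$\delta(V)=\max_{t\text{ a probe of the episode}}\mathrm{dist}(\hat u_t^V,U_t).$$

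**Lemma 10.** For any fixed subspaces $U_t$ of dimension at most $m$, and any $\varepsilon>0$,
$$\Pr_V\big(\delta(V)\le\varepsilon\big)\le C(\varepsilon/\sigma)^p.$$

*Proof.* We may assume that $\varepsilon\le1/2$ and that some $V_0$ in the cube has $\delta(V_0)\le\varepsilon$. For each probe, choose $g_0\in U_t$ within $\varepsilon$ of $\hat u_t^{V_0}$. Its last coordinate is at least $1/2$, and its norm is at most $2$. In particular,
$$U_t'=\{v\in\mathbb R^n:(v,0)\in U_t\}$$
has dimension at most $m-1$.

Suppose $\delta(V)\le\varepsilon$, and choose $g\in U_t$ within $\varepsilon$ of $\hat u_t^V$. The last coordinate of $g-g_0$ can be cancelled by a multiple of $g_0$ with coefficient at most $4\varepsilon$ in absolute value. Therefore
$$\mathrm{dist}(\bar u_t^V-\bar u_t^{V_0},U_t')\le10\varepsilon. \tag{7}$$

*Construction I.* By (7), each column of $V$ lies within $10\varepsilon$ of a fixed affine subspace of dimension at most $m-1$. For one column this has probability at most $C\varepsilon^{n-m+1}$. The $L$ columns are independent, which gives the claim.

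*Construction II.* For each probe, choose a unit vector $a_t\in\mathbb R^m$ with $(a_t,0)\perp U_t'$. Define a quadratic form on $\mathbb R^{Ln}$ by
$$\mathcal Q(Y)=\sum_t\langle a_t,Q_tY\rangle^2,$$
where the sum is over the $J$ probes. By (7), $\mathcal Q(V-V_0)\le J(10\varepsilon/\sigma')^2$.

Let $\mathcal W\subseteq\mathbb R^{Ln}$ be any subspace of dimension $m$, and take a matrix whose columns are an orthonormal basis of it. By Cauchy–Binet, the squares of its $J$ maximal minors sum to one. So one minor is at least $J^{-1/2}$ in absolute value. The corresponding submatrix has all singular values at most one, so its least singular value is at least $J^{-1/2}$.

By Lemma 9(a), some $Q_t$ restricted to $\mathcal W$ has least singular value at least $1/(2\sqrt J)$. Thus $\mathcal W$ contains a unit vector $Y$ with $\mathcal Q(Y)\ge1/(4J)$. By the Courant–Fischer theorem, the $m$-th smallest eigenvalue of $\mathcal Q$ is at least $1/(4J)$.

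It follows that $V-V_0$ is within $20J\varepsilon/\sigma'$ of the span of the bottom $m-1$ eigenvectors. This event has probability at most $C(\varepsilon/\sigma)^{Ln-m+1}$. ∎

The *transcript* lists the seed and all states, inputs, vectors $\theta_t$ and phases $\phi_t$, in the order in which they are generated. It omits the vectors $\xi_t$. Let $\mathbb P_V$ be its law given $V$. Let $\mathbb P_0$ be its law when the phases are instead independent and uniform. The law $\mathbb P_0$ does not depend on $V$.

**Lemma 11.** Averaged over $V$, the distance $\mathrm{TV}(\mathbb P_V,\mathbb P_0)$ is at most $CT(\lambda\sigma^2)^{-p}$.

*Proof.* We first show that, for $\xi$ uniform on $\mathbb B$, a subspace $U$ and a vector $\omega\notin U$,
$$\Big|\mathbb E\big[\chi(\xi)e^{\mathrm i\langle\omega,\xi\rangle}\,\big|\,\mathrm{proj}_U\xi\big]\Big|\le C\,\mathrm{dist}(\omega,U)^{-(p+1)}. \tag{8}$$
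Let $g$ be the unit vector along the component of $\omega$ orthogonal to $U$. Then $\langle\omega,g\rangle=\mathrm{dist}(\omega,U)$. Condition further on the projection of $\xi$ on $g^\perp\supseteq U$. Now $\xi$ is uniform on a chord, and $\chi$ vanishes near both ends of it. Integrating by parts $p+1$ times along the chord proves (8).

Fix $V$ and a payoff round $t^*$. By (6), the density of the phase given the preceding transcript is
$$\frac1{2\pi}\big(1+\mathrm{Re}(Ze^{-\mathrm i\phi})\big),\qquad Z=\mathbb E\big[Xe^{\mathrm i\lambda z^V_{t^*}}\,\big|\,\text{preceding transcript}\big].$$
Its total variation distance from the uniform density is at most $|Z|$.

Let $t$ be a probe of this episode. The secret policy ignores the accumulator, so $z_{t^*}^V$ equals
$$\sigma4^{-(t^*-t-1)}\langle\xi_t,\hat u_t^V\rangle$$
plus terms that do not involve $\xi_t$. Also, $t^*-t\le C$.

Condition on the seed and on all draws preceding $\phi_{t^*}$ other than $\xi_t$. These are independent of $\xi_t$, and they determine $U_t$. Together with $\mathrm{proj}_{U_t}\xi_t$, they determine the preceding transcript. Apply (8) and then the tower property, noting that $U_t$ is a function of the transcript. Taking the best probe gives
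$$|Z|\le\min\{1,\ C(\lambda\sigma\delta(V))^{-(p+1)}\}. \tag{9}$$

Every transcript entry other than a phase has the same conditional law under $\mathbb P_V$ and $\mathbb P_0$. Couple the two transcripts step by step until they first differ. Then $\mathrm{TV}(\mathbb P_V,\mathbb P_0)$ is at most the sum, over episodes, of the $\mathbb P_0$-expectation of the right side of (9).

Under $\mathbb P_0$, the subspaces $U_t$ are independent of $V$. Lemma 10 therefore gives, for $l\ge0$,
$$\Pr\big(\lambda\sigma\delta(V)\le2^l\big)\le C2^{lp}(\lambda\sigma^2)^{-p}.$$
Splitting into dyadic ranges bounds the mean of the right side of (9) by
$$C(\lambda\sigma^2)^{-p}\sum_{l\ge0}2^{lp}2^{-l(p+1)}\le C(\lambda\sigma^2)^{-p}.$$
There are at most $T$ episodes. ∎

### F. Lower Bound on the Individual Regret

*Proof of Theorem 3.* Take $\lambda=C\sigma^{-2}T^{1/p}$, with $C$ so large that the average in Lemma 11 is at most $\mu/8$.

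By (6), $\mathbb E\cos(\lambda z_t^V-\phi_t)=\mu/2$ at each payoff round. By Lemma 9(b), the expected total local cost of the secret policy is therefore $-M\mu/(8\lambda^2)$.

For agent $j$, the sum of the terms (5) is a function of the transcript, bounded by $M/(4\lambda^2)$ in absolute value. Its mean under $\mathbb P_0$ is zero. Its mean under $\mathbb P_V$, averaged over $V$, is thus at least
$$-2\cdot\frac\mu8\cdot\frac M{4\lambda^2}=-\frac{M\mu}{16\lambda^2}.$$
Its expected base cost is nonnegative by Lemma 9(b). So its expected total local cost exceeds that of the secret policy by at least $M\mu/(16\lambda^2)$.

Now rescale the costs by $\sigma^2/C$ as in Lemma 8, and sum over the $m$ identical local costs. The expected regret, averaged over the instance, is at least
$$c\,m\sigma^2T\lambda^{-2}\ge c\,m\rho^6T^{1-2/p}.$$
Hence some fixed instance attains this bound. ∎

*Proof of Corollary 4.* Apply Theorem 3 with $B=0$ and $n=d_2$.

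If $m\le d_2$, then $p\ge d_1-1$. The lower exponent is at least $3/5>1/2$ for $d_1\ge6$, and at least $5/7>2/3$ for $d_1\ge8$. Together with Theorem 1, this proves (a).

Theorem 3 also gives $D^*\ge p$. This yields the lower bounds in (b) and (c), where for (b) we use $m-1\le d_2$. Theorem 2 gives $D^*\le P+6$ for $\nu=2$ and $D^*\le2P+6$ for $\nu=1$. ∎
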